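\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Folding Threshold of Accelerated Horn--Schunck Registration in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how much regularization keeps the accelerated registration flow of Sundaramoorthi and Yezzi on the manifold of diffeomorphisms. We treat the Horn--Schunck potential with weight $\alpha$ on $\R^n$, $n=2,3$. The flow starts at rest from the identity with constant mass density. The images are supported in the unit ball and have derivatives of order $j\le2$ bounded by $M^j$, so that $M$, assumed large, plays the role of the number of pixels across. With Nesterov's friction $3/t$, the mapping is a diffeomorphism for all time if $\alpha\ge CM^{2n/(n+1)}$. If $\alpha\le cM^{2n/(n+1)}$, some pair of images makes it fold, although the two images are exactly related by a diffeomorphism that is $C^1$-close to the identity. No other fixed nonnegative friction of the form $k/t$ plus a smooth function lowers the exponent. Gradient flow, in contrast, never folds once $\alpha\ge CM^{n/(n+1)}$. In the worst case, therefore, acceleration at least squares the regularization needed for invertibility. The folding example is a thin wave front that is amplified by the texture it crosses and then comes to a focus.
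\end{abstract}

\section{Introduction}

Momentum is among the cheapest ways to speed up a gradient method \cite{Nes}. In continuous time it turns gradient flow into the motion of a massive particle with friction \cite{SBC,WWJ}. Image registration is a natural application, since explicit gradient descent is very slow on fine grids. Registration, however, also requires the mapping between the images to be invertible, and particles with momentum can run into one another.

Sundaramoorthi and Yezzi \cite{SY} extended accelerated optimization to the manifold of diffeomorphisms. Their evolution comes from an action in which two functions of time, $a$ and $b$, weight the kinetic and potential energies. For the Horn--Schunck potential \cite{HS} it is a damped wave equation. They argue that the mapping stays a diffeomorphism without Sobolev smoothing of the gradient, and they ask how $a$ and $b$ should be designed. Folds are to be expected when the regularization weight $\alpha$ is small, since the potential does not forbid them. We ask how large $\alpha$ has to be, whether momentum raises that value, and whether another choice of $a,b$ can lower it.

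We answer these questions in dimensions $n=2,3$, for constant initial density and a start at rest from the identity. The images are supported in the unit ball and vary on scales no finer than $1/M$, with $M$ large. The results are as follows.
\begin{center}
\begin{tabular}{llcc}
\hline
Evolution & Conclusion & $n=2$ & $n=3$\\ \hline
Gradient flow & no pair folds if & $\alpha\ge CM^{2/3}$ & $\alpha\ge CM^{3/4}$\\
Nesterov's friction $3/t$ & no pair folds if & $\alpha\ge CM^{4/3}$ & $\alpha\ge CM^{3/2}$\\
Any fixed friction (Definition~\ref{def:friction}) & some pair folds if & $\alpha\le cM^{4/3}$ & $\alpha\le cM^{3/2}$\\ \hline
\end{tabular}
\end{center}
In the last row $c$ may depend on the friction. The last two rows give the range of $\alpha$ in which the invertibility claimed in \cite{SY} holds for all such images. They also show that no fixed friction improves on Nesterov's by more than a constant factor. The first row shows that, in a wide range of $\alpha$, the folds are caused by momentum alone. We do not prove that the exponent in the first row is optimal. We also treat frictions $\gamma$ that are tuned to $M$ and $\alpha$ and satisfy $\gamma'+\gamma^2/2\ge0$. For $\alpha$ above a constant and below the folding threshold, such a friction avoids folds only if it stays above a multiple of $M\alpha^{-(n+1)/(2n)}$ after an initial transient.

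The exponent has a simple origin. After normalization the available energy is of order $1/\alpha$. The image force can collect a fixed fraction of it in a converging front of thickness $\alpha/M^2$, provided that it pushes in the same direction at the moment the front passes each point. At the focus this energy occupies a ball of radius $\alpha/M^2$, which gives a strain of order $\alpha^{-1/2}(M^2/\alpha)^{n/2}$. The mapping folds when this quantity is large. The difficulty is that the timing of the force depends on the solution, and we arrange it by a fixed point argument in which one image is the unknown. The matching upper bound shows that no other mechanism does better, even over infinite time.

\subsection{Related Work}

\subsubsection{PDE Acceleration}
The closest work is \cite{SY} and its continuations. Benyamin et al.\ \cite{BCSY} analyze the stability of discretizations of accelerated PDEs. Calder and Yezzi \cite{CY} prove linear convergence in $H^1$ for strongly convex problems with constant friction, and find the best friction for linear problems. Invertibility requires pointwise control of the Jacobian, which such energy estimates do not give. We know of no earlier quantitative bound, in either direction, on the weight for which the accelerated flow stays invertible.

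\subsubsection{Diffeomorphic Image Registration}
Invertibility is usually built into the model. One may integrate velocity fields that are bounded in a Sobolev norm \cite{DGM,Beg}, or use barriers and certificates for the Jacobian \cite{ZZL}. The method of \cite{SY} is attractive because it uses neither. Our results measure the worst-case cost of that economy.

\subsubsection{Instability of Momentum Methods}
Attia and Koren \cite{AK} show that Nesterov's method can be exponentially sensitive to its starting point on smooth convex functions. Ryu \cite{Ryu} shows that Nesterov's flow can have infinite length. As in \cite{AK}, our objective is fitted to the trajectory that it generates. Our mechanism, however, is spatial focusing, and the objective must be the Horn--Schunck potential of two scalar images.

\subsubsection{Focusing of Waves}
It is classical that focusing costs the linear wave equation $(n-1)/2$ derivatives in the maximum norm \cite{Per}. Tao \cite{Tao} combines radial focusing with the fact that a bounded nonlinearity can oscillate faster than the solution, and obtains blowup for non-Hamiltonian systems in dimensions $n\ge11$. Our example uses the same two effects. It has to do so within an energy budget, starting from rest, and with a nonlinearity of prescribed form. Our upper bound combines energy estimates with the explicit wave kernel, a method that goes back to J\"orgens \cite{Jor}.

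\section{Background for Accelerated Registration}

\subsection{Images and Potential Energy}

Throughout, $n\in\{2,3\}$ and $B$ is the open unit ball of $\R^n$. Matrices carry the Frobenius norm, and $\|\cdot\|_p$ is the norm of $L^p(\R^n)$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. Constants are absolute unless we say otherwise. For $M\ge1$ let
\[
\cI_M=\{I\in C_c^\infty(B):\ |I|\le1,\ |\nabla I|\le M,\ |D^2I|\le M^2\}.
\]
We call the length $1/M$ a pixel. For $I_0,I_1\in\cI_M$ the Horn--Schunck potential is
\[
U(\phi)=\frac12\int_{\R^n}|I_1\circ\phi-I_0|^2\ud x+\frac\alpha2\int_{\R^n}|D\phi-\Id|^2\ud x .
\]
We put
\[
\lambda=1/\alpha,\qquad u=\phi-\id,\qquad f(x,u)=\lambda\,\big(I_0(x)-I_1(x+u)\big)\nabla I_1(x+u).
\]
The $L^2$ gradient of $U$ on the un-warped domain is then $-\alpha(\Delta u+f)$.

\subsection{Evolution Equations and Friction}

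With constant initial density $\rho_0$ and time variable $s$, the accelerated evolution of \cite{SY} in its second order form is $\rho_0\,\partial_s(a\,\partial_s\phi)=\alpha b\,(\Delta u+f)$. The change of time $\mathrm dt=\sqrt{\alpha b/(\rho_0a)}\ud s$ turns it into
\begin{equation}\label{eq:acc}
u_{tt}+\gamma(t)u_t-\Delta u=f(x,u),\qquad u(\cdot,0)=u_t(\cdot,0)=0,
\end{equation}
where $\gamma=\frac{\mathrm d}{\mathrm dt}\log\sqrt{ab}$. Thus $a$ and $b$ affect the path of mappings only through $\gamma$. Every member $a\propto s^{p+1}$, $b\propto s^{2p-1}$ of the Nesterov family in \cite{SY} gives $t\propto s^{p/2}$ and $\gamma=3/t$.

\begin{definition}[Friction]\label{def:friction}
A friction is a nonnegative function $\gamma(t)=k/t+\gamma_1(t)$ on $(0,\infty)$, where $k\ge0$ and $\gamma_1\in C^\infty([0,\infty))$.
\end{definition}

Equation \eqref{eq:acc} has a unique global smooth solution (Appendix~\ref{app:exist}). Its energy
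\[
\cE(t)=\|u_t\|_2^2+\|Du\|_2^2+\lambda\|I_1\circ\phi-I_0\|_2^2
\]
satisfies
\begin{equation}\label{eq:energy}
\cE'=-2\gamma\|u_t\|_2^2,\qquad \cE(0)=2\lambda U(\id)\le4\lambda|B|.
\end{equation}

Write $\phi_t=\id+u(\cdot,t)$. We say that a pair of images \emph{folds} if $\phi_t$ fails to be injective for some $t$. If $\|Du(\cdot,t)\|_\infty\le1/2$, then $\phi_t$ is a diffeomorphism, by the contraction principle and the inverse function theorem.

We compare \eqref{eq:acc} with the gradient flow of $U$ for the same metric. After a change of time scale, this flow is
\begin{equation}\label{eq:gd}
u_t-\Delta u=f(x,u),\qquad u(\cdot,0)=0 .
\end{equation}
(The descent used in the experiments of \cite{SY} multiplies the velocity by a Jacobian factor. We do not analyze that variant.)

\section{Invertibility of the Evolving Mapping}

We first treat gradient flow, which serves as the benchmark. We then give the folding example and the matching upper bound. Finally, we consider frictions that are tuned to the resolution.

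\subsection{Evolution Without Acceleration}

\begin{theorem}[Strain Along Gradient Flow]\label{thm:gd}
For all $\alpha>0$ and $I_0,I_1\in\cI_M$, the solution of \eqref{eq:gd} satisfies
\[
\sup_{t\ge0}\|Du(\cdot,t)\|_\infty\lesssim\big(M^n/\alpha^{n+1}\big)^{1/(n+2)} .
\]
The same bound holds at every stationary point $\phi$ of $U$ with $U(\phi)\le U(\id)$. In particular, all these mappings are diffeomorphisms if $\alpha\ge CM^{n/(n+1)}$.
\end{theorem}
\begin{proof}
The potential decreases along the flow, so $\|Du\|_2\lesssim\sqrt\lambda$. Also $|f|\le2\lambda M$. For $0<s\le t$, Duhamel's formula gives
\[
Du(t)=e^{s\Delta}Du(t-s)+\int_0^sDe^{\tau\Delta}f(t-\tau)\ud\tau ,
\qquad\text{so}\qquad
\|Du(t)\|_\infty\lesssim s^{-n/4}\sqrt\lambda+\sqrt s\,\lambda M .
\]
For $s>t$ the same bound follows from Duhamel's formula started at time $0$. Choose $s=(\lambda M^2)^{-2/(n+2)}$. A stationary point is a time-independent solution of the PDE, so the argument applies to it too.
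\end{proof}

\subsection{Folding Under Acceleration}

The example needs an interval of time in which the friction is not too strong.

\begin{definition}[Coasting]\label{def:coast}
Let $\Gamma\ge1$ and $0<\ell\le1$. A friction is $(\Gamma,\ell)$-coasting at a time $T\ge2\ell$ if
\[
\gamma(t)\le\frac\Gamma\ell\quad\text{on }[T-\ell,T],
\qquad
\gamma(t)\exp\Big(-\frac12\int_t^T\gamma\Big)\le\frac\Gamma\ell\quad\text{on }[\ell/2,T].
\]
\end{definition}

Every friction is $(\Gamma,1)$-coasting at $T=2$ for some $\Gamma$. The friction $k/t$ is $(4,1)$-coasting at $T=\max\{k,2\}$, whatever the value of $k$.

\begin{theorem}[Folding]\label{thm:fold}
For each $\Gamma\ge1$ there are $c,C>0$ with the following property. Let $\gamma$ be $(\Gamma,\ell)$-coasting at time $T$, let $M\ell\ge C$, and let
\[
0<\alpha\le c\,(M\ell)^{2n/(n+1)} .
\]
Then there are radial images $I_0,I_1\in\cI_M$ for which the mapping $\phi_t$ given by \eqref{eq:acc} is not injective at some $t\in(T-\ell,T)$. Moreover, $I_0=I_1\circ\phi^*$ for a diffeomorphism $\phi^*$ with
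\[
\|D\phi^*-\Id\|_\infty\le C(M\ell)^{-(n-1)/(2n+2)} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fold}.
\end{proof}

\begin{remark}[Relation to the Eulerian System]
In the example the radial stretch of $\phi_t$ changes sign, so $\det D\phi_t$ vanishes at some first time. The mass density of \cite{SY} satisfies $\rho\circ\phi_t=\rho_0/\det D\phi_t$, and therefore becomes unbounded. The classical solution of their system for velocity and density cannot be continued past that time.
\end{remark}

\subsection{The Sharp Threshold for Nesterov's Friction}

\begin{theorem}[Strain Along Nesterov's Flow]\label{thm:upper}
There are $c,C>0$ with the following property. Let $\gamma=3/t$ and $I_0,I_1\in\cI_M$, and suppose that
\[
\delta:=\alpha^{-1/2}\big(1+M^2/\alpha\big)^{n/2}\le c .
\]
Then the solution of \eqref{eq:acc} satisfies $\|Du(\cdot,t)\|_\infty\le C\delta\le1/2$ for all $t\ge0$.
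\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Together, the last two theorems locate the threshold.

\begin{theorem}[Folding Threshold]\label{thm:threshold}
Let $\alpha_\gamma(M)$ be the supremum of the weights $\alpha$ for which some pair in $\cI_M$ folds under \eqref{eq:acc}. For every friction $\gamma$ there is $c_\gamma>0$ such that $\alpha_\gamma(M)\ge c_\gamma M^{2n/(n+1)}$ for all large $M$. For $\gamma=3/t$ and all large $M$,
\[
\alpha_\gamma(M)\asymp M^{2n/(n+1)} .
\]
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{thm:fold} with $\ell=1$. For the upper bound, note that $\delta\lesssim\alpha^{-1/2}+M^n\alpha^{-(n+1)/2}$. This is small when $\alpha\ge CM^{2n/(n+1)}$ with $C$ large, so Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{remark}[Size of the Strain]
The bound in Theorem~\ref{thm:upper} is also attained above the threshold. By Theorem~\ref{thm:focus} in the appendix, the worst strain is of order $M^n\alpha^{-(n+1)/2}$ throughout the range $CM^{2n/(n+1)}\le\alpha\le M^2/C$.
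\end{remark}

\subsection{Friction Tuned to the Resolution}

One might try to avoid the fold by letting $\gamma$ depend on $M$ and $\alpha$. We consider frictions with $\gamma'+\gamma^2/2\ge0$. These include $k/t+\gamma_0$ for all $k\ge2$ and $\gamma_0\ge0$, and all nondecreasing frictions.

\begin{theorem}[Invertibility Forces a Floor on the Friction]\label{thm:floor}
There are $\alpha_0,C>0$ with the following property. Let $\alpha\ge\alpha_0$, and suppose that $\ell:=C\alpha^{(n+1)/(2n)}/M\le1$. Let $\gamma$ be a friction with $\gamma'+\gamma^2/2\ge0$ under which no pair in $\cI_M$ folds. Then for all $t\ge2\ell$ and all pairs in $\cI_M$,
\[
\gamma(t)>1/\ell,\qquad \|\phi_t-\id\|_2^2\le9\,\ell t\,U(\id)/\alpha .
\]
\end{theorem}
\begin{proof}
Choose $C$ and $\alpha_0$ so that $M\ell$ and $\alpha$ satisfy the hypotheses of Theorem~\ref{thm:fold} with $\Gamma=2$. Suppose that $\gamma(T)\le1/\ell$ for some $T\ge2\ell$, and put $\nu(t)=\exp(-\frac12\int_t^T\gamma)$. Since $(\gamma\nu)'=(\gamma'+\gamma^2/2)\nu\ge0$, we have $\gamma\nu\le1/\ell$ on $(0,T]$. Hence $\nu'=\gamma\nu/2\le1/(2\ell)$. It follows that $\nu\ge1/2$ and $\gamma\le2/\ell$ on $[T-\ell,T]$. Thus $\gamma$ is $(2,\ell)$-coasting and some pair folds, a contradiction.

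Now \eqref{eq:energy} gives $\int_{2\ell}^\infty\|u_t\|_2^2\ud t\le\ell\cE(0)/2$. For $t\ge2\ell$, therefore,
\[
\|u(t)\|_2\le2\ell\sqrt{\cE(0)}+\sqrt{\ell t\,\cE(0)/2}\le3\sqrt{\ell t\,\cE(0)/2}.\qedhere
\]
\end{proof}

Energy alone would allow the displacement to grow linearly in $t$. Under the hypotheses of Theorem~\ref{thm:floor} it grows at most like $\sqrt t$, as in a diffusion. At the weight $\alpha\asymp M^{n/(n+1)}$, which suffices for gradient flow, the friction must stay above a multiple of $\sqrt M$.

\subsection{Discussion}

\subsubsection{The Fold Is Many Pixels Wide}
Take $\gamma=3/t$, $\ell=1$, $T=2$, and the largest $\alpha$ allowed in Theorem~\ref{thm:fold}. Put $A=1+M^2/\alpha$. In the example, $u=w(r,t)x/r$ with $r=|x|$, and at the folding time $w_r\le-2$ at a radius $r_*\asymp1/A$. Lemma~\ref{lem:H2} below gives $\int w_{rr}^2r^{n-1}\ud r\lesssim\lambda A^2$ at that time. Since $\sqrt\lambda A^{n/2}\asymp1$, the Cauchy--Schwarz inequality yields
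\[
|w_r(r)-w_r(r_*)|\lesssim(A|r-r_*|)^{1/2}\qquad\text{for }|r-r_*|\le r_*/2 .
\]
The radial order of points is thus reversed on an interval of length $\gtrsim1/A$. This is $\gtrsim M^{(n-1)/(n+1)}$ pixels.

\subsubsection{Periodic Boundary Conditions}
Every friction is $(\Gamma,1/8)$-coasting at $T=1/4$ for some $\Gamma$. Up to that time, the corresponding example is supported in a ball of radius less than $1/2$. The lower bound in Theorem~\ref{thm:threshold} therefore also holds on the unit torus. Our all-time upper bound uses the escape of waves to infinity, and is proved only on $\R^n$.

\subsubsection{Scope}
The results are worst-case statements about the inviscid PDE. They say nothing about typical images, about a fixed positive viscosity, or about numerical diffusion. The folding pair comes from a fixed point theorem and is not explicit.

\section{Conclusion}

For the Horn--Schunck potential in dimensions two and three, Nesterov's flow is invertible for all pairs in $\cI_M$ when $\alpha$ is above a threshold of order $M^{2n/(n+1)}$, and folds for some pair below it. No fixed friction lowers the exponent, while gradient flow needs at most the square root of this weight. Any design of the weights $a,b$ that is meant to guarantee invertibility must respect this limit. Two questions remain open. One is the exact threshold for gradient flow. The other is whether the floor in Theorem~\ref{thm:floor} is, up to a constant, also sufficient for invertibility when $\alpha\ge CM^{n/(n+1)}$.

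\appendix

\subsection{Existence and Dependence on the Images}\label{app:exist}

\begin{lemma}[Well-Posedness]\label{lem:exist}
Let $\gamma$ be a friction and let $I_0,I_1\in C_c^\infty(\R^n)$. Then \eqref{eq:acc} has a unique solution, which lies in $C^\infty([0,\infty);H^j)$ for every $j$. It has the following properties.
\begin{enumerate}
\item $u_{tt}(\cdot,0)=f(\cdot,0)/(1+k)$.
\item If both images vanish for $|x|\ge R$, then $u(x,t)=0$ for $|x|\ge R+t$.
\item For fixed $I_1$, the solution in $C([0,T];H^1)$ depends continuously on $I_0\in L^2$, as long as $I_0$ stays uniformly bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
The linear problem $y_{tt}+\gamma y_t-\Delta y=h$ with zero data is equivalent to
\begin{equation}\label{eq:volterra}
y_t(t)=t\int_0^1\sigma^k\exp\Big(-\int_{\sigma t}^t\gamma_1\Big)(\Delta y+h)(\sigma t)\ud\sigma,\qquad y(0)=0 .
\end{equation}
For each Fourier mode this is a Volterra equation with bounded kernel, so it is uniquely solvable. Since $\gamma\ge0$, the solution satisfies $\|(y_t,Dy)(t)\|_{H^j}\le\int_0^t\|h\|_{H^j}$.

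The function $f$ is smooth with bounded derivatives, and $f(\cdot,0)$ has compact support. Picard iteration therefore gives a unique global solution in $C_tH^1\cap C^1_tL^2$, and Gronwall's inequality gives property 3. By the chain rule $f\in C_tH^1$, so $u\in C_tH^2\subset C_tL^\infty$. The Moser estimates for compositions then give $u\in C_tH^j$ for all $j$. Smoothness in $t$ and property 1 follow from \eqref{eq:volterra}.

For $|x|\ge R$ we have $f(x,0)=0$, so $|f(x,u)|$ is at most a constant times $|u|$. Property 2 follows from the usual energy argument on backward light cones, in which the friction term has a favorable sign.
\end{proof}

\subsection{Construction of the Fold}\label{app:fold}

In this appendix constants may depend on $\Gamma$. We put $\beta=(n-1)/2$ and $r=|x|$. Theorem~\ref{thm:fold} will follow from the next statement.

\begin{theorem}[Focusing]\label{thm:focus}
For each $\Gamma\ge1$ there are $c_1,C_1>0$ with the following property. Let $\gamma$ be $(\Gamma,1)$-coasting at time $T$, and let $m>0$ satisfy
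\[
\lambda m\le1/C_1,\qquad\lambda m^2\ge C_1 .
\]
Then there are radial images $I_0,I_1\in\cI_{C_1m}$ such that $I_0=I_1\circ\phi^*$ for a diffeomorphism with $\|D\phi^*-\Id\|_\infty\le C_1\sqrt{\lambda m}$. The solution of \eqref{eq:acc} has the form $u=w(r,t)x/r$, and there is a radius $r_*\asymp(\lambda m^2)^{-1}$, with $r_*\le0.1$, at which
\[
w_r(r_*,T-r_*)\le-c_1\lambda^{(n+1)/2}m^n .
\]
\end{theorem}

We put $\eta=\sqrt{\lambda m}$. Taking $C_1$ large makes $\eta$ small and $m\ge C_1^2$ large, and we have
\begin{equation}\label{eq:small}
1/m\le\sqrt\lambda\le\eta .
\end{equation}

For radial images, uniqueness shows that $u$ commutes with all orthogonal maps. Hence $u=w(r,t)x/r$. Write $I_1(x)=J(r)$, with $J$ extended as an even function. Then
\begin{equation}\label{eq:radial}
w_{tt}+\gamma w_t=w_{rr}+\frac{2\beta}rw_r-\frac{2\beta}{r^2}w+f,
\qquad f=\lambda\big(I_0-J(r+w)\big)J'(r+w),
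\end{equation}
where $f$ now denotes the radial component of the force. We follow the solution along the incoming cone $t=T-r$, and write
\[
z(r)=w(r,T-r),\qquad p(r)=(w_t+w_r)(r,T-r).
\]
On the cone, $w_r=(p+z')/2$ and $w_t=(p-z')/2$.

\begin{lemma}[Energy on the Cone]\label{lem:flux}
For radial images supported in $B$ and bounded by $1$,
\begin{equation}\label{eq:flux}
w(r,t)^2\le2\lambda r^{2-n},\qquad
\int_0^T\Big(z'^2+\frac{z^2}{r^2}\Big)r^{2\beta}\ud r\le2\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Let $e=r^{2\beta}\big(w_t^2+w_r^2+2\beta w^2/r^2+\lambda(I_0-J(r+w))^2\big)$. By \eqref{eq:radial},
\[
e_t=(2r^{2\beta}w_tw_r)_r-2\gamma r^{2\beta}w_t^2 .
\]
Thus $\int_0^\infty e\ud r\le4\lambda/n\le2\lambda$ at all times. The first bound now follows from $2\beta\ge1$ and
\begin{equation}\label{eq:strauss}
w(r)^2\le2\int_r^\infty|w\,w_s|\ud s\le r^{2-n}\int_r^\infty\Big(w_s^2+\frac{w^2}{s^2}\Big)s^{n-1}\ud s .
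\end{equation}
For the second bound, we have at $r=T-t$
\[
\frac{\mathrm d}{\mathrm dt}\int_0^{T-t}e\ud s\le-e+2r^{2\beta}w_tw_r\le-r^{2\beta}\Big((w_r-w_t)^2+\frac{w^2}{r^2}\Big).
\]
Integrate this over $0<t<T$.
\end{proof}

We now choose the images. Fix a nonzero $\chi\in C_c^\infty((0.4,0.6))$ with $0\le\chi\le1$, and set
\[
J(r)=\chi(r)\sin(mr)\qquad(r\ge0).
\]
The image $I_0$ will be a copy of $I_1$ that is a quarter of a wavelength out of phase with $I_1\circ\phi_t$ at the moment when the cone passes.

\begin{lemma}[Self-Consistent Images]\label{lem:fixed}
There is a radial diffeomorphism $\phi^*(x)=R(r)x/r$ with $\|D\phi^*-\Id\|_\infty\lesssim\eta$ that has the following properties. The images $I_1$ and $I_0=I_1\circ\phi^*$ lie in $\cI_{Cm}$ and vanish outside $0.3<r<0.7$. The solution that they generate satisfies
\begin{equation}\label{eq:phase}
R(r)=r+z(r)-\frac\pi{2m}+O(\eta/m)\qquad\text{for }0.3\le r\le0.7 .
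\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda=[0.1,0.9]$ and
\[
\cK=\big\{g\in H^1(\Lambda):\ \sup|g|\le5\sqrt\lambda,\ \|g'\|_{L^2(\Lambda)}\le15\sqrt\lambda\big\}.
\]
This is a nonempty, convex and compact subset of $C(\Lambda)$. For $g\in\cK$, let $g_m$ be its convolution with a standard mollifier of radius $1/m$. On $[0.2,0.8]$ the Cauchy--Schwarz inequality gives
\[
|g_m-g|\lesssim\sqrt{\lambda/m}=\eta/m,\qquad|g_m'|\lesssim\eta,\qquad|g_m''|\lesssim m\eta .
\]
Fix $\theta\in C_c^\infty((0.2,0.8))$ equal to $1$ on $[0.3,0.7]$, and put
\[
R_g(r)=r+\theta(r)\Big(g_m(r)-\frac\pi{2m}\Big).
\]
By \eqref{eq:small}, $|R_g-r|+|R_g'-1|\lesssim\eta$ and $|R_g''|\lesssim m\eta$. For small $\eta$, the map $R_g(r)x/r$ is therefore a diffeomorphism with the stated bound. The images $J(r)$ and $J(R_g(r))$ lie in $\cI_{Cm}$ and have the stated support.

Solve \eqref{eq:acc} with these two images, and let $\Phi(g)$ be the restriction of the resulting function $z$ to $\Lambda$. By \eqref{eq:flux}, $\Phi(g)\in\cK$. If $g_i\to g$ uniformly, then the images $J(R_{g_i})$ converge uniformly, and the solutions converge in $C([0,T];H^1)$ by Lemma~\ref{lem:exist}. Applying \eqref{eq:strauss} to their differences shows that $\Phi(g_i)\to\Phi(g)$ uniformly.

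By Schauder's theorem, a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point \cite{Evans}. Take $R=R_g$ for a fixed point $g$ of $\Phi$. Then $g=z$ on $\Lambda$, which gives \eqref{eq:phase}.
\end{proof}

From now on we use these images, and we evaluate $f$ and $\gamma$ on the cone. Define
\[
\mu(r)=\exp\Big(-\frac12\int_{T-r}^T\gamma(t)\ud t\Big),\qquad\text{so that}\qquad\mu'=-\gamma\mu/2 .
\]
Definition~\ref{def:coast} gives $e^{-\Gamma/2}\le\mu\le1$ on $[0,1]$ and $\gamma\mu\le\Gamma$ on $[0,T-\frac12]$. Consequently,
\begin{equation}\label{eq:mu}
\int_0^{T-1/2}(\gamma\mu)^2\ud r\le-2\Gamma\int_0^{T-1/2}\mu'\ud r\le2\Gamma .
\end{equation}

\begin{lemma}[The Force on the Cone]\label{lem:force}
There is $c_0=c_0(\Gamma)>0$ such that
\[
\int_r^{T-1/2}\mu s^\beta f\ud s\le-c_0\lambda m\qquad\text{for }(\lambda m^2)^{-1}\le r\le0.3 .
\]
\end{lemma}
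\begin{proof}
Put $\psi(s)=s+z(s)$. For $s\ge(\lambda m^2)^{-1}$, the first bound in \eqref{eq:flux} gives $|z(s)|\le\sqrt2\,\lambda m<0.1$. Hence $J'(\psi)=0$, and so $f=0$, unless $0.3\le s\le0.7$.

On that interval $z=O(\sqrt\lambda)$. From \eqref{eq:phase}, \eqref{eq:small} and $|J'|\lesssim m$ we obtain
\[
J(R)=-\chi(s)\cos m\psi+O(\eta),\quad
J(\psi)=\chi(s)\sin m\psi+O(\eta),\quad
\frac{J'(\psi)}m=\chi(s)\cos m\psi+O(\eta).
\]
Therefore
\[
f=-\frac{\lambda m}2\chi(s)^2\big(1+\cos2m\psi+\sin2m\psi\big)+O(\eta\lambda m).
\]
The weight $h=\mu s^\beta\chi^2$ is supported in $(0.4,0.6)$ and bounded in $C^1$. We use $1=\psi'-z'$, integrate the first term by parts, and apply \eqref{eq:flux} to the second:
\[
\int he^{2im\psi}\ud s=\int h\,\psi'e^{2im\psi}\ud s-\int h\,z'e^{2im\psi}\ud s=O\big(1/m+\sqrt\lambda\big)=O(\eta).
\]
For small $\eta$ the lemma follows, with $c_0=\frac14e^{-\Gamma/2}\int s^\beta\chi^2\ud s$.
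\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:focus}]
On the cone $p'=w_{rr}-w_{tt}$. Thus \eqref{eq:radial} becomes the transport equation
\[
(\mu r^\beta p)'=-\mu r^\beta\Big[f+\Big(\frac\gamma2+\frac\beta r\Big)z'-\frac{2\beta}{r^2}z\Big].
\]
At time $1/2$ the solution vanishes for $r\ge1.2$, by Lemma~\ref{lem:exist}. Since $T\ge2$, it follows that $p(T-\frac12)=0$.

We integrate from $r$ to $T-\frac12$. By the Cauchy--Schwarz inequality, \eqref{eq:flux} and \eqref{eq:mu}, the term containing $\gamma$ contributes $O(\sqrt\lambda)$. In the same way, the terms containing $\beta$ contribute $O(\sqrt{\lambda/r})$. Lemma~\ref{lem:force} then gives
\[
\mu r^\beta p(r)\le-c_0\lambda m+C\sqrt{\lambda/r}\qquad\text{for }(\lambda m^2)^{-1}\le r\le0.3,
\]
where $C$ depends only on $\Gamma$.

Let $r_0=K/(\lambda m^2)$ with $K\ge1$, so that $\sqrt{\lambda/r_0}=\lambda m/\sqrt K$. By \eqref{eq:flux} there is $r_*\in[r_0,2r_0]$ with $r_*^\beta|z'(r_*)|\le\sqrt{2\lambda/r_0}$. Fix $K$ so that $(C+\sqrt2)/\sqrt K\le c_0/2$, and take $C_1\ge20K$, so that $r_*\le0.1$. At $r=r_*$ we obtain
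\[
2\mu r_*^\beta w_r=\mu r_*^\beta(p+z')\le-c_0\lambda m/2 .
\]
Since $\mu\le1$ and $r_*\le2r_0$,
\[
w_r(r_*,T-r_*)\le-\frac{c_0}4(2K)^{-\beta}\lambda m\,(\lambda m^2)^\beta=-c_1\lambda^{(n+1)/2}m^n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
The function $u(\ell x,\ell t)/\ell$ solves \eqref{eq:acc} with images $I_j(\ell x)$, friction $\ell\gamma(\ell t)$ and the same $\alpha$. That friction is $(\Gamma,1)$-coasting at $T/\ell$. Also, $I_j\in\cI_M$ whenever $I_j(\ell\,\cdot)\in\cI_{M\ell}$. We may therefore assume that $\ell=1$.

Let $m=M/C_1$, and define $\lambda_1$ by $c_1\lambda_1^{(n+1)/2}m^n=2$. Then $\alpha_1:=1/\lambda_1=cM^{2n/(n+1)}$ for a constant $c$, and
\[
\lambda_1m\asymp M^{-(n-1)/(n+1)},\qquad\lambda_1m^2\asymp M^{2/(n+1)} .
\]
For large $M$, Theorem~\ref{thm:focus} applies with $\alpha=\alpha_1$. It gives the bound on $\phi^*$, together with $w_r(r_*,T-r_*)\le-2$.

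At time $T-r_*$, the mapping sends each line through the origin into itself. On that line it is the identity far from the origin, and it is strictly decreasing near $r_*$. A continuous function on $\R$ that is not monotone is not injective, so the pair folds.

For $\alpha<\alpha_1$, multiply both images by $\sqrt{\alpha/\alpha_1}$. They remain in $\cI_M$, and equation \eqref{eq:acc} is unchanged.
\end{proof}

\subsection{The All-Time Estimate}\label{app:upper}

Here $\gamma=3/t$ and $A=1+\lambda M^2$, so that
\[
\delta=\sqrt\lambda\,A^{n/2}=A^{(n-1)/2}\sqrt{\lambda A}\ge\sqrt\lambda .
\]
We regard $f=f(x,u(x,t))$ as a function of $(x,t)$. From the definition of $\cI_M$ and \eqref{eq:energy},
\begin{equation}\label{eq:f}
\|u_t\|_2+\|Du\|_2\lesssim\sqrt\lambda,\qquad\|f\|_\infty+\|f\|_2\lesssim\sqrt{\lambda A},\qquad|f_t|\le3A|u_t| .
\end{equation}
At time $t$, both $f$ and $f_t$ vanish outside $\Omega_t=\phi_t^{-1}(B)$.

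For a function $h$ on $\R^n$, let $[h]$ be the supremum of $\|h\|_{L^2(S)}$ over all spheres $S$. Integrating $\partial_r|h|^2$ along rays from $S$ to infinity gives
\begin{equation}\label{eq:trace}
[h]^2\le2\|h\|_2\|Dh\|_2 .
\end{equation}

Let $E(\tau,\cdot)$ be the fundamental solution of the wave equation, with Fourier multiplier $\sin(\tau|\xi|)/|\xi|$. Write $WF(t)=\int_0^tE(t-s)*F(s)\ud s$. For $n=3$, $E(\tau)$ is $(4\pi\tau)^{-1}$ times surface measure on $|y|=\tau$. For $n=2$, it is $(2\pi)^{-1}(\tau^2-|y|^2)^{-1/2}$ on $|y|<\tau$ \cite{Evans}. In both cases $E(\tau)$ is a positive measure of mass $\tau$, supported in $|y|\le\tau$. These formulas, with the Cauchy--Schwarz inequality on spheres, give
\begin{equation}\label{eq:E}
|DE(\tau,y)|\lesssim(\tau-|y|)^{-2}\quad\text{for }|y|<\tau,\qquad\|E(\tau)*h\|_\infty\lesssim\tau^{(3-n)/2}[h].
\end{equation}
The function $v=t^{3/2}u$ solves the undamped wave equation with zero data and source $F+G$. That is,
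\begin{equation}\label{eq:v}
v=WF+WG,\qquad F=t^{3/2}f,\qquad G=\tfrac34t^{-1/2}u .
\end{equation}

\begin{lemma}[Second Derivatives]\label{lem:H2}
For every $\alpha>0$ and $t\ge0$,
\[
\|Du_t\|_2+\|D^2u\|_2\lesssim(1+t)A\sqrt\lambda,\qquad[Du]\lesssim\sqrt{(1+t)\lambda A}.
\]
\end{lemma}
\begin{proof}
The velocity $y=u_t$ solves $y_{tt}+\frac3ty_t-\frac3{t^2}y-\Delta y=f_t$. Let $H=\|y_t\|_2^2+\|Dy\|_2^2+3t^{-2}\|y\|_2^2$. Then
\[
H'=-\frac6t\|y_t-y/t\|_2^2+2\langle f_t,y_t\rangle\le2\|f_t\|_2\sqrt H .
\]
By Lemma~\ref{lem:exist}, $H(0^+)=\|f(0)\|_2^2/4$. Hence $\sqrt H\lesssim\sqrt{\lambda A}+tA\sqrt\lambda$ by \eqref{eq:f}. This bounds $Du_t$. It also bounds $\Delta u=y_t+3y/t-f$, and therefore $D^2u$. The second estimate follows from \eqref{eq:trace}.
\end{proof}

The next lemma concerns only the linear wave equation.

\begin{lemma}[Gradient of a Localized Wave Potential]\label{lem:kernel}
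Fix $(x,t)$ and $A\ge1$. Let $P(y,s)$ be $C^1$ for $s\le t$, and suppose that it vanishes for $s\le0$ and for $y$ outside a set $Y$ of diameter at most $7$. Put
\[
L=\min\{t,7\},\qquad N_0=\sup|P|,\qquad N_1=\sup_{s\le t,\ r\le t}\|P_s(\cdot,s)\|_{L^2(\partial B_r(x))} .
\]
Then
\[
|DWP(x,t)|\lesssim A^{(n-1)/2}\big(\sqrt L\,N_0+LN_1/A\big).
\]
\end{lemma}
\begin{proof}
Write $r=|y-x|$. Only points $y\in Y$ with $r\le t$ contribute, and their distances $r$ lie in an interval of length $L$.

For $n=3$, differentiating $WP=(4\pi)^{-1}\int P(y,t-r)r^{-1}\ud y$ in $x$ gives
\[
|DWP|\lesssim\int\Big(\frac{|P|}{r^2}+\frac{|P_s|}r\Big)(y,t-r)\ud y\lesssim L(N_0+N_1),
\]
where we used the Cauchy--Schwarz inequality on each sphere. This implies the claim.

For $n=2$ we have $WP=(2\pi)^{-1}\int\!\int_0^\infty P(y,t-r\cosh\vartheta)\ud\vartheta\ud y$. Differentiating and substituting $\tau=r\cosh\vartheta$ gives
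\[
|DWP|\lesssim\int\frac1r\Big|\int_r^\infty\kappa(\tau)P_s(y,t-\tau)\ud\tau\Big|\ud y,\qquad\kappa(\tau)=\frac\tau{\sqrt{\tau^2-r^2}} .
\]
The function $\kappa$ is decreasing, and $\kappa(r+q)\le1+\sqrt{r/q}$. Split the inner integral at $\tau=r+\sigma$, where $\sigma=L/A\le7$.

After an integration by parts, the part $\tau>r+\sigma$ is at most $2\kappa(r+\sigma)N_0$. A circle of radius $r$ meets $Y$ in length $\lesssim\min\{r,1\}$. This part therefore contributes
\[
\lesssim N_0\int\frac{\min\{r,1\}}r\big(1+\sqrt{r/\sigma}\big)\ud r\lesssim L\sigma^{-1/2}N_0=\sqrt{AL}\,N_0 .
\]
In the remaining part put $\tau=r+q$, and use the Cauchy--Schwarz inequality on each circle. It contributes
\[
\lesssim N_1\int_0^\sigma\!\!\int\big(r^{-1/2}+q^{-1/2}\big)\ud r\ud q\lesssim(\sigma\sqrt L+L\sqrt\sigma)N_1\lesssim LA^{-1/2}N_1 .\qedhere
\]
\end{proof}

In the next three lemmas we assume that $\delta$ is small and that
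\begin{equation}\label{eq:boot}
\|Du(\cdot,t)\|_\infty\le1/2\qquad\text{for }0\le t\le T .
\end{equation}
All times lie in $[0,T]$, and no constant depends on $T$. We first show that the source moves more slowly than the waves it emits.

\begin{lemma}[Motion of the Source]\label{lem:support}
If $x\in\Omega_t$ and $y\in\Omega_s$, then $|x-y|\le6+|t-s|/2$.
\end{lemma}
\begin{proof}
The function $u(\cdot,t)-u(\cdot,s)$ is $1$-Lipschitz, and its $L^2$ norm is $\lesssim\sqrt\lambda\,|t-s|$. Comparing it with its average over a unit ball gives $|u(x,t)-u(x,s)|\le1+|t-s|/4$, since $\lambda$ is small. Hence
\[
\tfrac12|x-y|\le|\phi_s(x)-\phi_s(y)|\le|\phi_s(x)-\phi_t(x)|+2\le3+|t-s|/4 .\qedhere
\]
\end{proof}

Waves therefore leave the source. This removes the growth in $t$ from Lemma~\ref{lem:H2} in the region where the force acts.

\begin{lemma}[Rate of Change of the Force]\label{lem:local}
For all $t\le T$, $\;[f_t]\lesssim A\sqrt{\lambda A}$.
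\end{lemma}
\begin{proof}
Let $\Omega_t'$ be the set of points within distance $1$ of $\Omega_t$. It suffices to prove that
\begin{equation}\label{eq:loc}
\|Du_t\|_{L^2(\Omega_t')}\lesssim A\sqrt\lambda .
\end{equation}
Indeed, with $\zeta=(1-\operatorname{dist}(\cdot,\Omega_t))_+$ we have $|f_t|\le3A|\zeta u_t|$, and \eqref{eq:trace} then gives $[\zeta u_t]\lesssim\sqrt{\lambda A}$.

For $t\le100$, \eqref{eq:loc} follows from Lemma~\ref{lem:H2}. Let $t>100$. Since $F(0)=0$, equation \eqref{eq:v} gives
\[
Dv_t(t)=\int_0^tDE(t-s)*F_s(s)\ud s+\int_0^t\cos\big((t-s)\sqrt{-\Delta}\big)DG(s)\ud s .
\]
By \eqref{eq:f}, the second integral has $L^2$ norm $\lesssim\sqrt{t\lambda}$, and $\|F_s(s)\|_2\lesssim t^{3/2}A\sqrt\lambda$ for $s\le t$.

In the first integral put $\tau=t-s$. For $\tau\le50$ we use that convolution with $DE(\tau)$ is bounded on $L^2$, uniformly in $\tau$. For $\tau>50$, $x\in\Omega_t'$ and $y\in\Omega_s$, Lemma~\ref{lem:support} gives $|x-y|\le7+\tau/2\le2\tau/3$. The kernel is then $O(\tau^{-2})$ by \eqref{eq:E}, and both sets have bounded measure. Integrating in $\tau$ gives $\|Dv_t\|_{L^2(\Omega_t')}\lesssim t^{3/2}A\sqrt\lambda$. Now \eqref{eq:loc} follows from $Du_t=t^{-3/2}Dv_t-\frac3{2t}Du$.
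\end{proof}

\begin{lemma}[Contribution of the Force]\label{lem:WF}
We have $\|DWF(t)\|_\infty\lesssim t^2\delta$ for $t\le1$, and $\|DWF(t)\|_\infty\lesssim t^{3/2}\delta$ for $t\ge1$.
\end{lemma}
\begin{proof}
Extend $F$ by zero to negative times. It is $C^1$, with $F_s=s^{3/2}f_s+\frac32s^{1/2}f$.

Let $t\le1$. By Lemma~\ref{lem:support} we may apply Lemma~\ref{lem:kernel} to $P=F$, with $L=t$. We have $N_0\lesssim t^{3/2}\sqrt{\lambda A}$. Spheres of radius at most $t$ have measure $\lesssim t^{n-1}$, so Lemma~\ref{lem:local} gives
\[
N_1\lesssim t^{3/2}A\sqrt{\lambda A}+t^{n/2}\sqrt{\lambda A}\lesssim tA\sqrt{\lambda A}.
\]
The first bound follows.

Let $t\ge1$, and fix $x$. Take a smooth partition of unity $\sum_{j\in\mathbb Z}\omega(s-j)=1$ with $\omega$ supported in $(-1,1)$. Put $F_j=\omega(s-j)F$ for $0\le j<t+1$. For $s\le t$, each $F_j$ is supported in a spatial set of diameter at most $7$. Any sphere meets that set in bounded measure. Hence $N_0\lesssim t^{3/2}\sqrt{\lambda A}$ and $N_1\lesssim t^{3/2}A\sqrt{\lambda A}$ for $F_j$, and Lemma~\ref{lem:kernel} gives
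\begin{equation}\label{eq:piece}
|DWF_j(x,t)|\lesssim t^{3/2}\delta .
\end{equation}

It remains to sum over $j$. Choose $y_j\in\Omega_{\min\{j,t\}}$, and put $d_j=t-j-|x-y_j|$. By Lemma~\ref{lem:support}, $d_i-d_j\ge(j-i)/2-6$ for $i<j$. Thus any unit interval contains $d_j$ for a bounded number of indices $j$. On the support of $F_j$, for $s\le t$, the quantity $(t-s)-|x-y|$ differs from $d_j$ by less than $8$. There are three cases.
\begin{itemize}
\item If $d_j<-8$, the piece lies outside the backward light cone of $(x,t)$ and contributes nothing.
\item If $-8\le d_j\le16$, we use \eqref{eq:piece}. The number of such pieces is bounded.
\item If $d_j>16$, then \eqref{eq:E} bounds the contribution by a constant times $d_j^{-2}t^{3/2}\sqrt{\lambda A}$. The sum of $d_j^{-2}$ over these pieces is bounded.
\end{itemize}
Since $\sqrt{\lambda A}\le\delta$, the second bound follows.
\end{proof}

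\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume \eqref{eq:boot} for some $T>0$. By \eqref{eq:v},
\[
t^{3/2}Du=DWF+W(DG),\qquad DG=\tfrac34s^{-1/2}Du .
\]
Let $N$ be the supremum of $t^{-1/2}\|Du(t)\|_\infty$ over $0<t\le\min\{1,T\}$. It is finite because $Du=O(t^2)$. Since $E(\tau)$ is positive with mass $\tau$, we have $|W(DG)|\le\frac38Nt^2$ on that interval. Lemma~\ref{lem:WF} gives $N\le C\delta+\frac38N$, so $N\lesssim\delta$.

For $1\le t\le T$, \eqref{eq:E} and Lemma~\ref{lem:H2} give
\[
|W(DG)(x,t)|\lesssim\sqrt t\int_0^ts^{-1/2}\sqrt{t\lambda A}\ud s\lesssim t^{3/2}\delta .
\]
Together with Lemma~\ref{lem:WF}, this shows that $\|Du(t)\|_\infty\le C\delta$ on all of $[0,T]$, with $C$ independent of $T$.

Take $c$ so small that $Cc\le1/4$. The function $t\mapsto\|Du(t)\|_\infty$ is continuous and vanishes at $t=0$. By what we have proved, it cannot reach $1/2$ at any first time. Hence \eqref{eq:boot} holds for every $T$, and so does the bound $C\delta$.
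\end{proof}

\begin{thebibliography}{99}
\bibitem{Nes} Y. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol.~27, pp.~372--376, 1983.
\bibitem{SBC} W. Su, S. Boyd, and E. J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{WWJ} A. Wibisono, A. C. Wilson, and M. I. Jordan, ``A variational perspective on accelerated methods in optimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~113, pp.~E7351--E7358, 2016.
\bibitem{SY} G. Sundaramoorthi and A. Yezzi, ``Accelerated optimization in the PDE framework: Formulations for the manifold of diffeomorphisms,'' arXiv:1804.02307, 2018.
\bibitem{HS} B. K. P. Horn and B. G. Schunck, ``Determining optical flow,'' \emph{Artificial Intelligence}, vol.~17, pp.~185--203, 1981.
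\bibitem{BCSY} M. Benyamin, J. Calder, G. Sundaramoorthi, and A. Yezzi, ``Accelerated variational PDEs for efficient solution of regularized inversion problems,'' \emph{J. Math. Imaging Vision}, vol.~62, pp.~10--36, 2020.
\bibitem{CY} J. Calder and A. Yezzi, ``PDE acceleration: A convergence rate analysis and applications to obstacle problems,'' arXiv:1810.01066, 2018.
\bibitem{DGM} P. Dupuis, U. Grenander, and M. I. Miller, ``Variational problems on flows of diffeomorphisms for image matching,'' \emph{Quart. Appl. Math.}, vol.~56, pp.~587--600, 1998.
\bibitem{Beg} M. F. Beg, M. I. Miller, A. Trouv\'e, and L. Younes, ``Computing large deformation metric mappings via geodesic flows of diffeomorphisms,'' \emph{Int. J. Comput. Vision}, vol.~61, pp.~139--157, 2005.
\bibitem{ZZL} B. Zhao, Z. Zhou, and G. Liao, ``Certified folding-free deformable image registration: A whole-cell Jacobian certificate and a sequential variational solver,'' arXiv:2611.06954, 2026.
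\bibitem{AK} A. Attia and T. Koren, ``Algorithmic instabilities of accelerated gradient descent,'' arXiv:2102.02167, 2021.
\bibitem{Ryu} E. K. Ryu, ``Nesterov flow may travel infinitely long to converge to a minimizer,'' arXiv:2604.06651, 2026.
\bibitem{Per} J. C. Peral, ``$L^p$ estimates for the wave equation,'' \emph{J. Funct. Anal.}, vol.~36, pp.~114--145, 1980.
\bibitem{Tao} T. Tao, ``Finite time blowup for high dimensional nonlinear wave systems with bounded smooth nonlinearity,'' arXiv:1603.01908, 2016.
\bibitem{Jor} K. J\"orgens, ``Das Anfangswertproblem im Gro\ss en f\"ur eine Klasse nichtlinearer Wellengleichungen,'' \emph{Math. Z.}, vol.~77, pp.~295--308, 1961.
\bibitem{Evans} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society, 2010, Sections 2.4 and 9.2.
\end{thebibliography}

\end{document}
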